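# A Sharp Threshold for the Efficiency of the Method of Moments in Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor methods estimate a spherical Gaussian mixture model (GMM) from its empirical moments, and they deteriorate when the dimension $P$ grows with the sample size $N$. We determine how much of the information in the sample these moments contain. For moments up to any fixed order $d\ge3$, the answer changes abruptly at $N=P^{d-1}/d!$. Below this value, a known identifiability theorem makes them a sufficient statistic. Our main result is the converse. Once $N$ exceeds this value by any fixed factor, the exact moments retain asymptotically only the information that the classical, fixed-dimensional theory assigns to them. The rest of the score becomes independent of them, so no estimator can recover it, whatever its computational cost. The same value is the sharp threshold for approximating the whitened moments by a Gaussian array in mean square per entry.

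## 1. Introduction

The method of moments replaces a sample by a list of polynomial averages [1]. Since Fisher [2], the main objection to it has been that this step discards information. In fixed dimension the loss is well understood: optimally weighted moments of order at most $d$ use the projection of the score onto polynomials of degree at most $d$ [3].

Moments are now used in high dimension, through tensor decompositions [4], [5]. Consider $N$ independent observations from the spherical GMM
$$x_n\sim\sum\nolimits_{k=1}^K\omega_k\,\mathcal N(\mu_k,\sigma^2I_P).\tag{1}$$
By *the moments* we mean the tensors $\frac1N\sum_n x_n^{\otimes j}$ for $1\le j\le d$. Hsu and Kakade [4] take $d=3$, whiten with the second moment, and decompose the third. Boudjemaa, Kalle, Mai, Goulart and Févotte [6] showed that this whitening is distorted when $N$ is proportional to $P$, and they corrected it. They also observed that estimates built on whitening remain confined to the empirical signal subspace. This raises the question of whether the limitation lies in the processing of the moments or in the moments themselves.

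However, the classical theory does not answer this question. The moments consist of about $P^d/d!$ real numbers and the sample of $NP$, so a nonlinear function of the moments may reveal much more than polynomial averages. The relevant ratio is
$$\gamma_P:=\frac{d!\,N}{P^{d-1}}.$$
For $\gamma_P<1$, the uniqueness of generic tensor decompositions [7], [8] implies that the moments determine the sample. For $\gamma_P=1.01$, they still impose about 99 exact equations for every 100 unknowns. One might therefore expect the information to fade gradually.

We show that it drops at once. If $\liminf\gamma_P>1$, then:

1. The part of the score that is orthogonal to polynomials of degree at most $d$ is asymptotically independent of the moments (Theorem 3).
2. The Fisher information and the local limit experiment of the moments are those of the classical theory (Corollary 1).
3. The whitened moments are close to a Gaussian array, which is false when $\limsup\gamma_P<1$ (Theorem 4).

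For the three moments of [4] and [6], the transition is at $N=P^2/6$.

In fixed dimension, the first statement is a conditional central limit theorem of the kind studied in [9]. Work on high-dimensional mixtures, such as [10], [11], concerns optimal rates rather than efficiency. For the off-diagonal entries of the order-$d$ tensor of Gaussian data, Nourdin and Zheng [12] and Mikulincer [13] bound the Wasserstein distance to a Gaussian by $C(P^{2d-1}/N)^{1/2}$. The resulting error per entry vanishes only when $\gamma_P\to\infty$, and such bounds do not control conditioning on exact values. Testing Wishart tensors against Gaussian ones is studied in [14]. To our knowledge, the information in the exact moments was not known at any finite ratio $\gamma_P\to\gamma>1$.

Three ideas in the proof come from elsewhere. Integration by parts through a right inverse of the Jacobian is standard in Malliavin calculus [15]. Sohn and Wein [16] bound correlations of low-degree estimators using linear relations among orthogonal coefficients; here the estimator is arbitrary. Our diagrams are built by an operation similar to the melonic insertion of random tensor models [17].

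## 2. Model and assumptions

We let $P\to\infty$ and $N=N(P)$ in (1).

**Assumptions.**

- **(A1) Fixed mixture.** The number $K$, the weights $\omega_k>0$, the variance $\sigma^2$ and the products $\langle\mu_i,\mu_j\rangle$ do not depend on $P$. No separation or linear independence is required.
- **(A2) Exact moments of fixed order.** The integer $d\ge3$ is fixed, and the moments are observed without noise or rounding.

After a rescaling and a rotation, $\sigma=1$ and $x=(y,g)$. Here $y\in\mathbb R^m$ has a fixed mixture density $\nu$, and $g\sim\mathcal N(0,I_{P-m})$ is independent of $y$. We may take for $m$ any fixed integer at least $K$.

**Whitened moments.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm. Let $\mathcal P$ be the space of centered polynomials in $x$ of degree at most $d$, let $D\sim P^d/d!$ be its dimension, and let $\Pi$ be the orthogonal projection onto it.

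We identify $\mathcal P$ with $\mathbb R^D$ through an orthonormal basis $(\varphi_\alpha)$. Each $\varphi_\alpha$ is a Hermite polynomial in $g$ times a member of a fixed orthonormal system in $y$, obtained by Gram–Schmidt in order of degree. Set
$$S(f):=N^{-1/2}\sum\nolimits_n f(x_n),\qquad T:=(S(\varphi_\alpha))_\alpha .$$
The vector $T$ has identity covariance and generates the same $\sigma$-field as the moments.

**Standard estimates.** Constants $c,C>0$ do not depend on $P$. *Overwhelming* probability means $1-O(P^{-A})$ for every $A$. We use the Gaussian Poincaré, hypercontractive, log-Sobolev and Talagrand inequalities [18].

Let $\psi_k(x)$ list the basis polynomials of degree at most $k$, including $1$. The product form of the basis gives $|\psi_k(x)|^2\le C(P+|x|^2)^k$. For $\deg f\le d$ it also gives
$$\sum\nolimits_i\|\partial_if\|^2\le C\|f\|^2.\tag{2}$$
Consequently,
$$|\nabla f(x)|^2\le C(P+|x|^2)^{d-1}\|f\|^2,\qquad \|\nabla^2f(x)\|_F^2\le C(P+|x|^2)^{d-2}\|f\|^2.\tag{3}$$

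Truncation and the matrix Bernstein inequality [19] give the following fact.

**(B)** Let $A_1,\dots,A_n$ be i.i.d. positive semidefinite matrices, where $n$, their size and $\mathbb E\|A_1\|_{\rm op}^2$ are at most polynomial in $P$. Suppose that $\|\mathbb EA_1\|_{\rm op}\le C$, and that $\|A_1\|_{\rm op}\le nP^{-c}$ with overwhelming probability. Then $\|\frac1n\sum_iA_i-\mathbb EA_1\|_{\rm op}=o(1)$ with overwhelming probability.

**Sufficiency below the threshold.** This side of the transition follows from algebraic geometry.

**Theorem 1** (Sufficiency; adapted from [8]). *If $P\ge7$ and $\gamma_P<1$, the moments determine the set $\{x_1,\dots,x_N\}$ outside a Lebesgue-null set of samples. In particular, they are sufficient.*

*Proof.* By [8, Theorem 1.1], for $d\ge3$, $P\ge7$ and $N<\binom{P+d-1}{d}/P$, a general sum of $N$ symmetric rank-one tensors of order $d$ on $\mathbb C^P$ has a unique such decomposition. The condition $\gamma_P<1$ implies this bound on $N$. Thus the tensors $x_n^{\otimes d}$ are determined almost everywhere. For odd $d$ they determine the $x_n$. For even $d$ the signs are fixed, almost everywhere, by $\sum_nx_n$. ∎

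## 3. Moments in large dimension

Until Theorem 3, we assume that $\gamma_P\to\gamma\in(1,\infty)$. We first show that the map from samples to moments has a well-conditioned derivative. We then use it to integrate by parts against arbitrary functions of the moments.

### 3.1. Conditioning of the moment map

Let $J(x)$ be the $D\times P$ matrix defined by $J(x)^\top f=\nabla f(x)$. The Jacobian of $T$ is $\mathbf J=N^{-1/2}[J(x_1),\dots,J(x_N)]$.

**Lemma 1.** *Suppose that $x$ is standard Gaussian, and write $J=J(x)$. For every symmetric matrix $A$, real or complex,*
$$\mathbb E\|J^\top AJ-\mathbb E J^\top AJ\|_F^2\le CP^{d-2}\|A\|_F^2 .$$

*Proof.* We may take $A$ real. By the Poincaré inequality, and by (3) applied to the columns of $AJ$, the left side is at most
$$4\sum\nolimits_i\mathbb E\|(\partial_iJ)^\top AJ\|_F^2\le C\,\mathbb E\big[(P+|x|^2)^{d-2}\|AJ\|_F^2\big].$$
Cauchy–Schwarz and hypercontractivity bound this by $CP^{d-2}\mathbb E\|AJ\|_F^2$. Now apply (2). ∎

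**Theorem 2** (Smallest singular value). *There is $c_*>0$ such that, with probability tending to one,*
$$|\mathbf J^\top f|^2=\frac1N\sum_n|\nabla f(x_n)|^2\ge c_*^2\|f\|^2\quad\text{for all }f\in\mathcal P .$$

For homogeneous polynomials of degree $d$, mere positivity follows from the Alexander–Hirschowitz theorem [7]. We need a constant independent of $P$.

*Proof.* Let $N_1=\lfloor(1+\gamma)N/(2\gamma)\rfloor$ and $Q_1(f)=\frac1N\sum_{n\le N_1}|\nabla f(x_n)|^2$.

*Step 1: $Q_1$ has few small eigenvalues.* Put $p=P-m$. Restrict to the Hermite polynomials of degree exactly $d$ in $g$, which span a space of dimension $D'=D-O(P^{d-1})$. Let $V_n$ be the corresponding $D'\times p$ block of $J(x_n)$, multiplied by $\sqrt{p/(dD')}$. Then $\mathbb EV_nV_n^\top=(p/D')I$. Set
$$M=\sum\nolimits_{n\le N_1}V_nV_n^\top,\qquad \gamma_1=N_1p/D'\to(1+\gamma)/2>1 .$$

We follow the resolvent proof of the Marchenko–Pastur law [20]. Take $z=E+i\eta$ with $|z|\le1$ and $\eta=P^{-1/10}$. Define
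$$G=(M-z)^{-1},\quad G_n=(M-V_nV_n^\top-z)^{-1},\quad A_n=V_n^\top G_nV_n,\quad \zeta=\mathbb E\operatorname{tr}G_n/D' .$$
Rotation invariance gives $\mathbb EA_n=\zeta I$. Lemma 1 gives $\mathbb E\|A_n-\mathbb E[A_n|G_n]\|_F^2\le C\eta^{-2}$.

The map $A\mapsto\mathbb EV_n^\top AV_n$ multiplies trace norms by at most $p/D'$, as Cauchy–Schwarz shows on rank-one matrices. Resampling one observation changes $G_n$ by at most $4p/\eta$ in trace norm. The Efron–Stein inequality therefore gives
$$\mathbb E\|\mathbb E[A_n|G_n]-\zeta I\|_F^2\le CN\Big(\frac{p^2}{D'\eta}\Big)^2\le CP^{3-d}\eta^{-2}.$$
Hence $\mathbb E\|A_n-\zeta I\|_F^2\le C\eta^{-2}$.

We have $V_n^\top GV_n=I-(I+A_n)^{-1}$. Since $\operatorname{Im}(z(I+A_n))\succeq\eta I$, both $\|(I+A_n)^{-1}\|_{\rm op}$ and $|1+\zeta|^{-1}$ are at most $1/\eta$. Also $|\operatorname{tr}(G-G_n)|\le2p/\eta$. Taking expectations in $D'+z\operatorname{tr}G=\sum_n\operatorname{tr}V_n^\top GV_n$ yields
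$$1+z\zeta=\gamma_1\zeta/(1+\zeta)+O(P^{-1/2}\eta^{-3}).$$
As $|\zeta|\le1/\eta$, it follows that
$$z\zeta^2+(z+1-\gamma_1)\zeta+1=O(\eta).$$

Let $|E|\le2c_0$, with $c_0$ small. The roots $\zeta_1,\zeta_2$ of this quadratic satisfy $|z(\zeta_1-\zeta_2)|\ge c$, so $\zeta$ is within $O(\eta)$ of one of them. One root, $\zeta_1$, is analytic near $z=0$ and real for real $z$, so $\operatorname{Im}\zeta_1=O(\eta)$. The sum $\zeta_1+\zeta_2=(\gamma_1-1)/z-1$ has negative imaginary part. In either case, $\operatorname{Im}\zeta\le C\eta$.

Integrating over $E$ shows that $M$ has at most $C\eta D'$ eigenvalues in $[0,c_0]$ on average. Put $\epsilon=P^{-1/12}$. By Markov's inequality and the min-max principle, with probability tending to one, $Q_1$ has at most $\epsilon P^d$ eigenvalues on $\mathcal P$ below a positive constant.

*Step 2: the other observations control these directions.* With probability tending to one, at least $N_2=\lfloor cN\rfloor$ of the remaining observations come from the first component. Condition on their labels, keep $N_2$ of them, and translate so that they are standard Gaussian. Let $Q_2(f)$ be the average of $|\nabla f|^2$ over them.

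For the rest of the proof we use the Gaussian norm on polynomials modulo constants. It is equivalent to the original norm uniformly in $P$, because the two laws differ in only $m$ coordinates. Condition also on $Q_1$. By Step 1, for a suitable $c_1>0$, its eigenvectors with eigenvalues below $c_1$ span a space $\mathcal B$ of dimension at most $\epsilon P^d$. The bounds below hold with probability tending to one.

We use the following result of Tikhomirov [21, Corollary 2]. Take $n\ge2k$ i.i.d. centered isotropic vectors $X_i\in\mathbb R^k$ whose one-dimensional marginals have bounded sixth moments. With probability at least $1-1/k$, their sample covariance has norm at most $C(1+\max_i|X_i|^2/n)$. Apply this to the nonconstant coordinates of $\psi_{d-1}$, adding $O(N)$ observations if necessary. With (2), it gives
$$Q_2(f)\le C\|f\|^2\quad\text{for all }f.\tag{4}$$

Write $\Pi_{\mathcal V}$ for the projection onto a subspace $\mathcal V$. The $P\times P$ matrix $\mathbb EJ^\top\Pi_{\mathcal B}J$ has trace at most $C\epsilon P^d$. Its eigenvectors with eigenvalues above $\sqrt\epsilon P^{d-1}$ thus span a space $\mathcal H$ of dimension at most $C\sqrt\epsilon P$. Let $\mathcal L=\mathcal H^\perp$. By Lemma 1 and hypercontractivity,
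$$\|\Pi_{\mathcal B}J(x)\Pi_{\mathcal L}\|_{\rm op}^2\le\epsilon^{1/4}P^{d-1}$$
with overwhelming probability. Apply (B) to the matrices $\Pi_{\mathcal B}J\Pi_{\mathcal L}J^\top\Pi_{\mathcal B}$, and then the Poincaré inequality on $\mathcal L$. With $f_{\mathcal H}=\mathbb E[f\,|\,\Pi_{\mathcal H}x]$, we obtain, uniformly over $f\in\mathcal B$,
$$Q_2(f)\ge\|\Pi_{\mathcal L}\nabla f\|^2-o(\|f\|^2)\ge\|f-f_{\mathcal H}\|^2-o(\|f\|^2).\tag{5}$$

For polynomials of $\Pi_{\mathcal H}x$ alone, (3) in dimension $\dim\mathcal H$ gives $|\nabla f(x)|^2\le C(\sqrt\epsilon P)^{d-1}\|f\|^2$ with overwhelming probability. By (B) and the Poincaré inequality, $Q_2(f)\ge\|f\|^2/2$ for all such centered polynomials. Together with (4), this gives
$$\|f_{\mathcal H}\|^2\le2Q_2(f_{\mathcal H})\le4Q_2(f)+C\|f-f_{\mathcal H}\|^2 .$$
In view of (5), $\|f\|^2\le CQ_2(f)$ on $\mathcal B$.

*Step 3: conclusion.* Write a general $f$ as $f_1+f_2$ with $f_1\perp\mathcal B$ and $f_2\in\mathcal B$. Then $\|f_1\|^2\le Q_1(f)/c_1$. By Step 2 and (4), $\|f_2\|^2\le CQ_2(f_2)\le CQ_2(f)+C\|f_1\|^2$. Thus $\|f\|^2\le C(Q_1+Q_2)(f)\le C|\mathbf J^\top f|^2$. ∎

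### 3.2. Integration by parts

For a vector field $v$ on a space with density $\pi$, let $\delta(v)=-\operatorname{div}(\pi v)/\pi$, so that $\mathbb E[\Phi\,\delta(v)]=\mathbb E[v\cdot\nabla\Phi]$. The density of the sample satisfies $-\nabla^2\log\pi\preceq I$. Integrating by parts twice gives
$$\|\delta(v)\|^2=\mathbb E\operatorname{tr}\big((\nabla v)^2\big)-\mathbb E\,v^\top(\nabla^2\log\pi)v\le\|\nabla v\|^2+\|v\|^2.\tag{6}$$

We fix the following objects.

- A smooth field $\rho:\mathbb R^m\to\mathbb R^m$ whose derivatives of all orders grow at most polynomially, and whose coordinates are orthogonal in $L^2(\nu)$ to affine functions. We set $r=\delta(\rho)$ and $R=S(r)$.
- For each $P$, a complex $C^1$ function $F(t,s)$ on $\mathbb R^D\times\mathbb R$ with $|F|\le1$ and $|\partial_sF|\le C$. Its gradient in $t$ is bounded, but the bound may depend arbitrarily on $P$. We evaluate $F$ at $(T,R)$.
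- A cutoff $\chi\in[0,1]$, given by a fixed Lipschitz function of $\min_{\|f\|=1}|\mathbf J^\top f|$ that equals $0$ below $c_*/2$ and $1$ above $c_*$.

By Theorem 2, $\|1-\chi\|\to0$. Put $\Lambda=N^{-1}\max_n(P+|x_n|^2)^{d-2}$. By (3), $|\nabla\chi|^2\le C\Lambda$ almost everywhere, so $\|\nabla\chi\|\to0$.

For a random vector $H\in\mathbb R^D$, write $[H]:=\mathbb E[\chi\,\nabla_tF\cdot H]$. Every smooth field $v$ of polynomial growth with $\|v\|=O(1)$ satisfies
$$\mathbb E[\chi F\,\delta(v)]=[\mathbf Jv]+\mathbb E[\chi\,\partial_sF\;v\cdot\nabla R]+o(1).\tag{7}$$

The next lemma bounds $[H]$ without any control of $\nabla_tF$. Let $\mathcal D$ be the span of the functions $p(y)$ and $\rho_i(y)p(y)$, where $p$ is a polynomial of degree at most $d$.

**Lemma 2.** *Suppose that each coordinate of $H$ is a sum of terms*
$$h(g_1,\dots,g_N)\,\phi_1(y_{n_1})\phi_2(y_{n_2})\phi_3(y_{n_3}),$$
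*where $h$ is a polynomial of degree at most $k$, the $\phi_i$ lie in $\mathcal D$, and the $n_i$ are distinct. Suppose also that $\mathbb E|H|^4\le P^{O(1)}$. Then*
$$|[H]|\le C\sqrt{k+1}\,\|H\|+o(1),$$
*with $C$ independent of $k$.*

*Proof.* Let $\mathbf J^+=\mathbf J^\top(\mathbf J\mathbf J^\top)^{-1}$ and $v=\chi\mathbf J^+H$, so that $\mathbf Jv=\chi H$. Then
$$[H]=\mathbb E[F\delta(v)]-\mathbb E[\partial_sF\;v\cdot\nabla R].$$
Since $\|\nabla R\|=\|\nabla r\|$ is constant, (6) gives $|[H]|\le C(\|v\|+\|\nabla v\|)$.

Where $\chi>0$, the operator norm of $\mathbf J^+$ is bounded. Moreover, for each of the $NP$ data coordinates $\iota$,
$$\partial_\iota\mathbf J^+=(I-\mathbf J^+\mathbf J)(\partial_\iota\mathbf J)^\top(\mathbf J\mathbf J^\top)^{-1}-\mathbf J^+(\partial_\iota\mathbf J)\mathbf J^+ .$$
By (3) and (2), respectively,
$$\sum_\iota|(\partial_\iota\mathbf J)w|^2\le CP\Lambda|w|^2,\qquad \sum_\iota|(\partial_\iota\mathbf J)^\top f|^2\le C\Big\|\frac1N\sum_n\psi_{d-2}(x_n)\psi_{d-2}(x_n)^\top\Big\|_{\rm op}\|f\|^2 .$$
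Both random factors are $O(1)$ with overwhelming probability, the second by (B). Their moments are polynomially bounded. Therefore $\|v\|+\|\nabla v\|\le C(\|H\|+\|\nabla H\|)+o(1)$.

It remains to bound $\|\nabla H\|$. The Hermite expansion gives $\|\nabla_gH\|^2\le k\|H\|^2$. On the finite-dimensional space $\mathcal D$ we have $\|\nabla\phi\|^2\le C\operatorname{Var}\phi$. Hence
$$\|\nabla_yH\|^2\le C\sum\nolimits_n\mathbb E\operatorname{Var}_{y_n}(H)\le3C\|H\|^2,$$
because the Hoeffding decomposition of $H$ in the $y_n$ has order at most three. ∎

### 3.3. Diagram relations

Moving a coordinate of one observation changes the moments. This change can be compensated by a further observation, whose coordinates can be moved in turn. We record the process by diagrams.

**Diagrams.** The multigraph $\Gamma_0$ has a root $o$ and a vertex $b_0$, joined by $d-1$ numbered edges. We say that $o$ *hosts* $b_0$.

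Let $h$ be a half-edge at a vertex $w$ of $\Gamma$. *Insertion at $h$* creates a vertex $b$ hosted by $w$. It moves this end of the edge from $w$ to $b$, and it joins $w$ to $b$ by $d-1$ new numbered edges. The result is denoted $\Gamma+h$. Thus $h$ is replaced by $2d-1$ half-edges, of which $d-1$ lie at $w$ and $d$ at $b$. The degree of $w$ increases by $d-2\ge1$.

Insertions at distinct half-edges commute. The insertions descending from one half-edge are therefore coded by a finite tree, which is either empty ($\varnothing$) or a node with $2d-1$ ordered subtrees. Let $\mathcal T$ be the set of these trees.

A *diagram* is a choice of one tree for each half-edge of $\Gamma_0$. Different choices count as different diagrams, even if their multigraphs are isomorphic. A *leaf* is a vertex that hosts no vertex. The root is never a leaf, and no diagram has a loop.

**Associated random variables.** Fix one of the $m$ basis polynomials $p(y)$ of degree one, and put $\varrho=\rho\cdot\nabla p$. A *labeling* $\lambda$ assigns distinct sample indices to the vertices and distinct coordinates of $g$ to the edges. Writing $g^j$ for the $j$th coordinate, the factor of a vertex $w$ is
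$$f_w^\lambda(x)=a_w(y)\prod\nolimits_{e\ni w}g^{\lambda(e)},\qquad a_o=\varrho,\quad a_{b_0}=p,\quad a_w=1\text{ otherwise}.$$
If $w$ is a leaf, $f_w^\lambda$ is a basis element of $\mathcal P$. Otherwise $\Pi f_w^\lambda=0$. For $w\ne o$ this holds because $f_w^\lambda$ is an orthogonal polynomial of degree at least $2d-2>d$. For $w=o$ it holds because $\varrho$ is orthogonal to affine functions and $o$ has at least $d-1$ edges.

For a diagram with $k+1$ vertices, let $c_\Gamma=N^{-(k+1)/2}((d-1)!P^{d-1})^{-k/2}$. Define a scalar $X_\Gamma$ and, for each leaf $w$, a vector $Z_{\Gamma,w}\in\mathcal P$ by
$$X_\Gamma=c_\Gamma\sum_\lambda\prod_{w'}f_{w'}^\lambda(x_{\lambda(w')}),\qquad Z_{\Gamma,w}=\sqrt N\,c_\Gamma\sum_{\lambda}\Big(\prod_{w'\ne w}f_{w'}^\lambda(x_{\lambda(w')})\Big)f_w^\lambda .$$
In the second sum, $w$ receives no sample index.

**Lemma 3** (Bessel bounds). *For finitely supported real coefficients,*
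$$\Big\|\sum\beta_\Gamma X_\Gamma\Big\|^2\le\|\varrho\|^2\sum\beta_\Gamma^2,\qquad \Big\|\sum\beta_{\Gamma,w}Z_{\Gamma,w}\Big\|^2\le\|\varrho\|^2\sum\beta_{\Gamma,w}^2 .$$

*Proof.* The factors are centered, and $1,p,\varrho$ are orthogonal. Two labeled terms are therefore orthogonal unless their labels define an isomorphism of multigraphs fixing $o$ and $b_0$. For $Z$, it must also match the distinguished leaves. Each Gram entry is thus nonnegative and at most $\|\varrho\|^2((d-1)!)^{-k}$ times the number of such isomorphisms. By the Schur test, it suffices to prove that
$$\sum\nolimits_{\Gamma'}|\operatorname{Iso}(\Gamma,\Gamma')|\le((d-1)!)^k.\tag{8}$$

An insertion never creates an edge between two existing vertices. Parallel edges can therefore only join a vertex to its host. There are $d-1$ of them exactly when no insertion has been made at either of their ends.

Call a vertex other than $o,b_0$ *removable* if it has degree $d$ and is joined to one neighbor by $d-1$ edges. Since hosting raises the degree, the removable vertices are exactly the nodes whose $2d-1$ subtrees are all empty. Every $\Gamma\ne\Gamma_0$ has one; fix it.

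An isomorphism $\Gamma\to\Gamma'$ sends this vertex to a removable vertex. It induces an isomorphism between the diagrams obtained by undoing the two insertions. The induced map determines $\Gamma'$, and it determines the original map up to a permutation of the $d-1$ parallel edges. Since $\Gamma_0$ has $(d-1)!$ automorphisms, (8) follows by induction. ∎

Let $\kappa=\sqrt{d/\gamma}$. By Lemmas 2 and 3, every subsequence has a further subsequence along which all the limits
$$u(\Gamma)=\lim\mathbb E[\chi FX_\Gamma],\qquad u'(\Gamma,w)=\lim\,[Z_{\Gamma,w}]$$
exist. We work along such a subsequence. Then $u$ extends to a bounded linear functional on the $\ell^2$ space of diagrams. For coefficients supported on diagrams with at most $k$ vertices,
$$\Big|\sum\beta_{\Gamma,w}u'(\Gamma,w)\Big|\le C\sqrt k\,\|\beta\|_{\ell^2}.\tag{9}$$

**Lemma 4** (Insertion rule). *Let $h$ be a half-edge at $w$, and let $b$ be the vertex inserted at $h$. Then*
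$$U(\Gamma,h):=u(\Gamma)-\mathbf 1_{\{w\text{ is a leaf}\}}\,u'(\Gamma,w)=\kappa\,u'(\Gamma+h,b).\tag{10}$$

*Proof.* Let $e$ be the edge containing $h$. Put $q_\lambda=f_w^\lambda/g^{\lambda(e)}$ and $m_\lambda=\prod_{w'\ne w}f_{w'}^\lambda(x_{\lambda(w')})$. Consider the field
$$v=c_\Gamma\sum\nolimits_\lambda m_\lambda\,q_\lambda(x_{\lambda(w)})\,\frac{\partial}{\partial g_{\lambda(w)}^{\lambda(e)}} .$$
No coefficient depends on its own coordinate, so $\delta(v)=X_\Gamma$. Also $v\cdot\nabla R=0$. Each labeled term is orthogonal to all but $O(1)$ others, so $\|v\|=O(1)$. By (7), $u(\Gamma)=\lim[\mathbf Jv]$, where
$$(\mathbf Jv)_\alpha=N^{-1/2}c_\Gamma\sum\nolimits_\lambda m_\lambda\,B_{\lambda,\alpha}(x_{\lambda(w)}),\qquad B_{\lambda,\alpha}=q_\lambda\,\partial_{\lambda(e)}\varphi_\alpha .$$
We split this vector into three parts.

*Means.* Gaussian integration by parts gives $\mathbb EB_{\lambda,\alpha}=\langle f_w^\lambda,\varphi_\alpha\rangle$. The means contribute $(1-k/N)Z_{\Gamma,w}$ if $w$ is a leaf, and zero otherwise.

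*Fresh terms.* These are the terms in which $\varphi_\alpha$ is $g^{\lambda(e)}$ times $d-1$ distinct coordinates of $g$ not used by $\lambda$. They are centered. Each corresponds to $(d-1)!$ labelings of the new edges of $\Gamma+h$. They contribute exactly
$$\big(P^{d-1}/((d-1)!N)\big)^{1/2}Z_{\Gamma+h,b}=(\kappa+o(1))Z_{\Gamma+h,b}.$$

*Remainder.* For each $\lambda$, only $O(P^{d-2})$ other indices $\alpha$ have $B_{\lambda,\alpha}\ne0$. Fix $\alpha$, and consider the terms $m_\lambda\,(B_{\lambda,\alpha}(x_{\lambda(w)})-\mathbb EB_{\lambda,\alpha})$. Each has norm $O(1)$.

Two such terms, indexed by $\lambda$ and $\lambda'$, are orthogonal unless they use the same sample indices, because all factors are centered. They are also orthogonal if some edge label of $\lambda'$ occurs neither in $\lambda$ nor in $\varphi_\alpha$. Indeed, their product is then odd in that coordinate at an endpoint other than $w$. Each term is thus correlated with $O(1)$ others. The remainder has squared norm $O(P^{d-2}/N)=O(1/P)$, and Lemma 2 shows that it does not contribute to the limit. ∎

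### 3.4. Phase transition

We now show that (9) and (10) admit only the zero solution when $\gamma>1$.

**Lemma 5.** *For every diagram $\Gamma$ and half-edge $h$, we have $U(\Gamma,h)=0$.*

*Proof.* Let $\Gamma[h\leftarrow\tau]$ be the diagram obtained by performing at $h$ the insertions coded by $\tau\in\mathcal T$. Extend this notation linearly to $\ell^2(\mathcal T)$. Substitution at $j$ distinct half-edges embeds $\ell^2(\mathcal T)^{\otimes j}$ isometrically into the space of diagrams. We may therefore evaluate $u$ on multiple substitutions in any order.

Call $s\in\ell^2(\mathcal T)$ *exact* if $s\perp\varnothing$ and
$$u(\Gamma[h\leftarrow s])=U(\Gamma,h)\quad\text{for all }\Gamma,h.$$
Since $u$ is bounded, it suffices to find exact elements of arbitrarily small norm.

*An exact element exists.* A chain of length $j$ is a sequence of $j$ insertions, each after the first being made at one of the $d$ half-edges of the vertex just created. Let $C_j$ be the average of the $d^{j-1}$ chains, so that $\|C_j\|^2=d^{1-j}$. Put $u_j=u(\Gamma[h\leftarrow C_j])$, and let $u_j'$ be the corresponding average of $u'$ at the last vertex.

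By (10), $U(\Gamma,h)=\kappa u_1'$ and $u_j'=u_j-\kappa u_{j+1}'$. By (9), $\kappa^j|u_j'|=O(\sqrt j\,\gamma^{-j/2})\to0$. Hence $\sum_{j\ge1}(-1)^{j-1}\kappa^jC_j$ is exact. Its squared norm is $d/(\gamma-1)<\infty$.

*Exact elements can be contracted.* Let $s\ne0$ be exact. Set
$$q=\frac{\|s\|^2}{1+\|s\|^2},\qquad a=q\varnothing+(1-q)s .$$
Then $\|a\|^2=\langle a,\varnothing\rangle=q$. At a vertex that is not a leaf, $U=u$. Substituting $a$ at one of its half-edges therefore leaves $u$ unchanged.

Let $\Gamma'=\Gamma+h$, with new leaf $b$. Substitute $a$ at all $d$ half-edges of $b$, and expand
$$a^{\otimes d}=q^d\varnothing^{\otimes d}+\sum_{j=1}^dq^{j-1}(1-q)\;\varnothing^{\otimes(j-1)}\otimes s\otimes a^{\otimes(d-j)}.$$
Once $s$ has been substituted, $b$ is no longer a leaf, so the later copies of $a$ have no effect. Each tensor in the sum thus gives the value $u(\Gamma')-u'(\Gamma',b)$. The total is $u(\Gamma')-(1-q^d)u'(\Gamma',b)$. It follows that substituting
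$$z=\frac{\varnothing^{\otimes d}-a^{\otimes d}}{1-q^d},\qquad\text{for which }\|z\|^2=\frac1{1-q^d},$$
at $b$ gives the value $u'(\Gamma',b)$.

The host of $b$ is not a leaf. We may therefore also substitute $a$ at its $d-1$ new half-edges without changing this value. Identify nonempty trees with $(2d-1)$-tuples of trees. By (10), $s'=\kappa\,a^{\otimes(d-1)}\otimes z$ is then exact. Since $\|s\|^2=q/(1-q)$, the inequality of arithmetic and geometric means gives
$$\frac{\|s'\|^2}{\|s\|^2}=\frac1\gamma\cdot\frac{d\,q^{d-2}}{1+q+\dots+q^{d-1}}\le\frac{q^{(d-3)/2}}{\gamma}\le\frac1\gamma .$$
Iterating drives the norm to zero. ∎

**Lemma 6** (Stein identity). *With the notation of Section 3.2,*
$$\mathbb E[FR]-\|r\|^2\,\mathbb E[\partial_sF]-[\Pi r]\longrightarrow0 .$$

*Proof.* Apply (7) to the field $v$ with components $N^{-1/2}\rho(y_n)$ in the $y$ directions. Then $\delta(v)=R$, and $v\cdot\nabla R\to\mathbb E[\rho\cdot\nabla r]=\|r\|^2$ in $L^2$.

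The vector $\mathbf Jv$ has coordinates $\frac1N\sum_n\rho(y_n)\cdot\nabla_y\varphi_\alpha(x_n)$, and its mean is $\Pi r$. For each basis polynomial $p$ of degree one, consider the $\varphi_\alpha$ equal to $p$ times $d-1$ distinct coordinates of $g$. These coordinates of $\mathbf Jv$ form $(\kappa+o(1))Z_{\Gamma_0,b_0}$. The other nonzero coordinates number $O(P^{d-2})$ and have variance $O(1/N)$. Their fluctuations are negligible by Lemma 2.

Lemma 5 at a half-edge of $o$ gives $u(\Gamma_0)=0$. At a half-edge of $b_0$ it then gives $u'(\Gamma_0,b_0)=0$. This holds for each of the $m$ choices of $p$ and for every subsequential limit, which proves the claim. ∎

We can now prove the main result. From here on, $\gamma_P$ need not converge.

**Theorem 3** (Independence above the threshold). *Assume (A1)–(A2) and $\liminf\gamma_P>1$. For every centered $f\in L^2(\nu)$ there are random variables $W_P\sim\mathcal N(0,\|f-\Pi f\|^2)$, on a possibly enlarged probability space, that are independent of the moments and satisfy*
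$$\|S(f)-S(\Pi f)-W_P\|\longrightarrow0 .$$

*Proof.* We may assume that $\Pi f=0$. Suppose first that $\gamma_P\to\gamma\in(1,\infty)$.

Consider the functions $r=\delta(\rho)$, where $\rho$ is smooth and compactly supported, with coordinates orthogonal to all polynomials of degree at most $d-1$. Each such $r$ is orthogonal to the polynomials of degree at most $d$.

These functions are dense in that orthogonal complement. Indeed, let $\phi\in L^2(\nu)$ be orthogonal to all of them. Each distribution $\partial_i\phi$ then annihilates every test function whose Lebesgue moments of order at most $d-1$ vanish. It is therefore a polynomial of degree at most $d-1$, so $\phi$ is a polynomial of degree at most $d$. Since $S$ is an isometry on centered functions, it suffices to treat $f=r$.

Let $F(t,s)=F_0(t)e^{i\xi s}$, where $|F_0|\le1$ and $F_0$ is $C^1$ with bounded gradient. The function $F_0$ may depend on $P$. Put $\Phi_P(\xi)=\mathbb EF$. Lemma 6 gives
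$$\Phi_P'(\xi)+\xi\|r\|^2\Phi_P(\xi)\to0,$$
and the left side is uniformly bounded on compact sets. Integrating yields $\Phi_P(\xi)-\Phi_P(0)e^{-\xi^2\|r\|^2/2}\to0$. Because the sequence $F_0$ is arbitrary, duality gives
$$\mathbb E[e^{i\xi R}\mid T]\to e^{-\xi^2\|r\|^2/2}\quad\text{in }L^1 .$$

The conditional law of $R$ given $T$ thus converges weakly, in probability, to $\mathcal N(0,\|r\|^2)$. The conditional quantile coupling gives $W_P$, independent of $T$, with $R-W_P\to0$ in probability. The fourth moments are bounded, so the convergence holds in $L^2$.

By a subsequence argument, the error is uniformly small when $\gamma_P$ ranges over a compact subset of $(1,\infty)$. It remains to treat $\gamma_P\to\infty$. Split the sample into blocks whose sizes $N_j$ satisfy $2\le d!N_j/P^{d-1}\le5$, and construct the coupling independently in each block. Combine the Gaussian variables with weights $\sqrt{N_j/N}$. The result is independent of the moments of all blocks. The errors are independent and centered, so the total squared error is a weighted average of the blockwise squared errors. ∎

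## 4. Application to spherical GMM

### 4.1. Efficiency of moment-based estimators

Let $\theta=(\omega_k,\mu_k)_{k\le K}$, with $\sigma$ known. Fix a direction $\dot\theta$ whose mean components lie in the first $m$ coordinates. Any direction has this form after a rotation, with $m=2K$. Let $s\in L^2(\nu)$ be the score of one observation in this direction. The sample has Fisher information $N\|s\|^2$. Denote by $\mathcal I_P$ the Fisher information of the moments.

**Corollary 1** (Information in the moments). *Under (A1)–(A2),*
$$\frac{\mathcal I_P}{N}\longrightarrow\begin{cases}\|s\|^2&\text{if }\limsup\gamma_P<1,\\[2pt] \|\Pi s\|^2&\text{if }\liminf\gamma_P>1.\end{cases}$$
*In the second case, the log-likelihood ratio of the moments at $\theta+\dot\theta/\sqrt N$ against $\theta$ equals, under $\theta$,*
$$S(\Pi s)-\tfrac12\|\Pi s\|^2+o_{\mathbb P}(1).\tag{11}$$

*Proof.* The first case follows from Theorem 1. In the second, the score of the moments is $\sqrt N\,\mathbb E[S(s)|T]$. By Theorem 3, $\mathbb E[S(s)|T]-S(\Pi s)\to0$ in $L^2$, which gives the limit of $\mathcal I_P/N$.

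The likelihood ratio $L$ of the sample depends only on the $y_n$. Their model is smooth and fixed, so $\log L=S(s)-\|s\|^2/2+o_{\mathbb P}(1)$ [22, Theorem 7.2]. Since $L$ and its limit in law both have mean one, $L$ is uniformly integrable.

Let $L'=\exp(S(\Pi s)+W_P-\|s\|^2/2)$. By Theorem 3, $L-L'\to0$ in probability. On the $T$-measurable event $\{|S(\Pi s)|\le A\}$, the variable $L'$ is also uniformly integrable, so the convergence there holds in $L^1$. Finally, $\mathbb E[L'|T]=\exp(S(\Pi s)-\|\Pi s\|^2/2)$. Letting $A\to\infty$ proves (11) for $\log\mathbb E[L|T]$. ∎

**Remark 1.** Expansion (11) is local asymptotic normality. In every fixed finite-dimensional submodel with nonsingular projected information, the convolution and local minimax theorems [22, Chapter 8] therefore apply to all estimators based on the moments. The resulting bound is the variance of the optimally weighted moment estimator [3]. The loss is strict for the weights of a mixture with distinct means, because their scores are bounded and nonconstant, hence not polynomials.

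**Remark 2.** The proportional regime of [6] lies far below $P^2/6$. In that regime, any gap between an estimator based on three moments and the best estimator comes from how the moments are processed. This is a statistical statement; we do not claim an efficient inversion of the moments up to the threshold.

**Example 1.** Take $d=3$ and the mixture $\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$, with $\ell=|\mu|^2>0$. Move $\mu$ along a unit vector $e\perp\mu$. Then
$$s=\langle e,x\rangle\tanh\langle\mu,x\rangle,\qquad \Pi s=\frac{\langle e,x\rangle\langle\mu,x\rangle}{1+\ell}.$$
As $N$ crosses $P^2/6$, the information per observation drops from $\mathbb E\tanh^2\langle\mu,x\rangle$ to the strictly smaller value $\ell/(1+\ell)$. The projected score is quadratic. Above the threshold, the third moment therefore adds asymptotically nothing to what the sample covariance says about this direction. Below it, the third moment restores all the missing information.

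### 4.2. Gaussian approximation of the whitened moments

Random tensor theory often models the error in an empirical moment by Gaussian noise. The next result determines when this is accurate in mean square per entry. Let $\mathcal W_2$ be the quadratic Wasserstein distance, and let $W\sim\mathcal N(0,I_D)$.

**Theorem 4** (Gaussian threshold). *Assume (A1)–(A2). If $\liminf\gamma_P>1$, then $\mathcal W_2^2(T,W)/D\to0$. If $\limsup\gamma_P<1$, then $\liminf\mathcal W_2^2(T,W)/D>0$.*

*Proof.* For the first claim, the block argument of Theorem 3 lets us assume that $\gamma_P\to\gamma\in(1,\infty)$. Fix $\varepsilon>0$, and let $Y=T+\varepsilon W$ with $W$ independent of $T$.

Let $\varphi_\alpha$ be a product of $d$ distinct coordinates of $g$. By symmetry, it is enough to treat one such $\alpha$. After enlarging $m$, we have $\varphi_\alpha=\delta(\rho)$, where $\rho$ points along one of these coordinates and has the product of the other $d-1$ as its coefficient. This field is orthogonal to affine functions.

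For any measurable $F_0$ with $|F_0|\le1$, apply Lemma 6 to $F(t)=\mathbb EF_0(t+\varepsilon W)$. Since $\partial_\alpha F(t)=\mathbb E[F_0(t+\varepsilon W)W_\alpha]/\varepsilon$ is bounded, the cutoff can be removed. We obtain
$$\mathbb E[T_\alpha-W_\alpha/\varepsilon\mid Y]\to0$$
in $L^1$, and then in $L^2$ because fourth moments are bounded. The other $O(D/P)$ coordinates have bounded second moments.

The score of $Y$ relative to $\mathcal N(0,(1+\varepsilon^2)I)$ is $\mathbb E[T-W/\varepsilon\mid Y]/(1+\varepsilon^2)$. Its squared norm is therefore $o(D)$. The log-Sobolev and Talagrand inequalities give $\mathcal W_2^2(Y,\sqrt{1+\varepsilon^2}\,W)=o(D)$. Hence $\mathcal W_2(T,W)\le(2\varepsilon+o(1))\sqrt D$, and we let $\varepsilon\to0$.

For the second claim, choose $\gamma<1$ such that $NP\le\gamma D$ for large $P$. Let $O$ consist of the component labels and of the sample observed in Gaussian noise of variance $\tau$. Its mutual information with the labeled sample is at most $N\log K+\frac{NP}2\log(1+1/\tau)$. The conditional Poincaré inequality and (2) give
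$$\|T-\mathbb E[T|O]\|^2\le\tau\,\mathbb E\|\mathbf J\|_F^2\le C\tau D .$$

Suppose that $\mathcal W_2^2(T,W)\le\tau D$ along a subsequence. Generate $W$ from $T$ by an optimal coupling. Then $W$ can be estimated from $O$ with squared error at most $C\tau D$. The Gaussian rate-distortion bound and data processing yield
$$\log\frac1{C\tau}\le\gamma\log(1+1/\tau)+o(1).$$
This is false for a sufficiently small fixed $\tau$. ∎

## 5. Conclusion

For a spherical GMM, the empirical moments up to order $d\ge3$ undergo a discontinuous loss of information at $N=P^{d-1}/d!$. They are sufficient below this value. Above it by any fixed factor, they are locally only as informative as their classical Gaussian approximation, even when known exactly. The critical window $\gamma_P\to1$ remains open, as does the question of how much of the additional information below the threshold can be extracted in polynomial time.
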